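# Safe time limits for corrected and mixed least-squares temporal difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyan's LSTD(λ) differs from Uncorrected LSTD(λ) by a rank-one correction at the last state. We determine how long episodes must be before this correction can no longer destabilize learning. For a Markov reward process with $n$ states and discount factor $\gamma$, the answer is $n/(1-\gamma^2)$ steps to leading order in $n$, for every $\lambda$. Up to an absolute constant, $n$ can be replaced with the rank of the transition matrix. We assume nothing about mixing, the initial distribution, or the features. For Mixed LSTD(λ), we find a transition at $\lambda=1/2$. The required length per state has order $(1-\gamma)^{-1}$ below this value, $(1-\gamma)^{-1/2}$ at it, and $1$ above it. We identify all three leading constants.

## 1 Introduction

When a trajectory is cut off, least-squares temporal difference learning must account for the rewards that have not been observed. The LSTD(λ) of Boyan (2002) corrects for them with its own estimate of the value of the last state. Osogami (2020) proposes Uncorrected LSTD(λ), which omits the correction, and Mixed LSTD(λ), which lies between the two. On one long ergodic trajectory, the correction does not affect the limit.

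Data are often collected instead in many episodes, each stopped at a time limit $T$. The correction then never becomes negligible. It removes the truncation bias, but it bootstraps from states that the episodes may have only begun to reach. For example, with $\gamma=0.99$ and $T=1000$, it makes the expected coefficient of on-policy LSTD(0) negative on a chain with 41 states (Appendix B).

We ask how large $T$ must be to exclude such failures for all initial distributions and all features. Table 1 gives the answer, which does not involve a mixing time.

| Method | Worst-case time limit per state | At $\gamma=0.99$ |
|---|---|---|
| Boyan's, any $\lambda$ | $1/(1-\gamma^2)$ | 50.3 |
| Mixed, $\lambda<1/2$ | $\sim(1-2\lambda)/(1-\gamma^2)$ | 25.7 ($\lambda=1/4$) |
| Mixed, $\lambda=1/2$ | $\sim 1/(2\sqrt{1-\gamma^2})$ | 4.04 |
| Mixed, $1/2<\lambda<1$ | $\sim 2\lambda^2/((2\lambda-1)(1+\lambda))$ | $\le 1.29$ ($\lambda=3/4$) |
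| Uncorrected | $0$ | 0 |

*Table 1: The smallest safe time limit divided by the number of states $n$, as $n\to\infty$. The symbol $\sim$ refers to the subsequent limit $\gamma\to1$.*

Function approximation is used when $n$ is large, so we also prove the upper bounds with $n$ replaced by a constant multiple of the rank of the transition matrix. This rests on a new inequality for powers of stochastic matrices.

## 2 Related work

Pardo et al. (2018) advocate bootstrapping at time limits and support it with experiments. The guarantee of Tsitsiklis and Van Roy (1997) weights states by the stationary distribution. Finite-sample analyses such as Tagorti and Scherrer (2015) and Duan and Wainwright (2022) assume mixing. These results do not cover episodes that end before the chain mixes. The pathwise LSTD of Lazaric et al. (2012), which is Uncorrected LSTD(0), is well posed on every trajectory.

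The closest work in reinforcement learning concerns off-policy evaluation. LSTD(0) is known to be well behaved if the second moments of the next features exceed those of the current features by a factor less than $\gamma^{-2}$ (see Perdomo et al. 2023). There, this low distribution shift is an assumption. We find the time limit from which it holds automatically and show that no shorter limit suffices, to leading order. We also show that Mixed LSTD(λ) stays safe far below that limit.

The closest work in probability is Norris, Peres, and Zhai (2017). They show that an $n$-state chain first hits a given state at time $t$ with probability at most $n/t$. The first bound of our Theorem 1 is a relative form of theirs, and Yao (2002) proves a continuous-time counterpart. We claim novelty for the second bound, in terms of rank. Turán-type inequalities for exponential sums (Kós 2008) give a dependence that is quadratic in the number of exponents, whereas ours is linear.

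## 3 Safe time limits

### 3.1 Settings

Consider a Markov reward process with a finite state space, transition matrix $\mathbf P$, and value function $V$. Let $0<\gamma<1$ and $0\le\lambda\le1$. An episode $s_0,\dots,s_T$ starts from an arbitrary distribution and has features $\boldsymbol\phi_t=\boldsymbol\phi(s_t)$ and integrable rewards $R_{t+1}$. The eligibility trace is $\mathbf z_t=\boldsymbol\phi_t+\lambda\gamma\,\mathbf z_{t-1}$, with $\mathbf z_{-1}=\mathbf 0$. For $0\le c\le1$, let

$$
\mathbf A_T^c=\sum_{t=0}^{T-1}(\mathbf z_t-\gamma\mathbf z_{t-1})\boldsymbol\phi_t^\top-c\,\gamma\,\mathbf z_{T-1}\boldsymbol\phi_T^\top,\qquad
\mathbf b_T=\sum_{t=0}^{T-1}\mathbf z_tR_{t+1}. \tag{1}
$$

The choice $c=0$ is Uncorrected LSTD(λ). The choice $c=1$ gives Boyan's matrix $\sum_{t<T}\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top$. We take Mixed LSTD(λ) to be the choice $c=1-\lambda$.

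Summing (1) over independent episodes gives weights that converge almost surely to $\bar{\boldsymbol\theta}=\mathbb E[\mathbf A_T^c]^{-1}\mathbb E[\mathbf b_T]$, provided that the inverse exists.

For a real function $f$ on the states, write $f_t=f(s_t)$ and $\|f\|^2=\sum_{t<T}\mathbb E[f_t^2]$. Let $\mathcal A(f)$ be the value of $\mathbb E[\mathbf A_T^c]$ with the single feature $f$:

$$
\mathcal A(f)=\|f\|^2-\mathbb E\Big[(1-\lambda)\gamma\sum_{i<j<T}(\lambda\gamma)^{j-i-1}f_if_j+c\,\gamma\sum_{i<T}(\lambda\gamma)^{T-i-1}f_if_T\Big]. \tag{2}
$$

We call $T$ **safe** for $\mathbf P$ if, for every initial distribution, $\mathcal A(f)>0$ whenever $\|f\|>0$. Equivalently, $\mathbb E[\mathbf A_T^c]$ has a positive definite symmetric part whenever the expected Gram matrix of the features is nonsingular. Let $T^\star(n)$ be the least $T_0$ such that every $T\ge T_0$ is safe for every chain with $n$ states.

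For $c=0$, equation (2) and the Cauchy–Schwarz inequality give $\mathcal A(f)\ge\frac{1-\gamma}{1-\lambda\gamma}\|f\|^2$. Every $T$ is therefore safe for Uncorrected LSTD(λ).

A function with $\mathcal A(f)<0$ has two consequences.

- The mean dynamics of the TD update $\theta\leftarrow\theta+\alpha(b_T-A_T^c\theta)$ are unstable for every step size $\alpha>0$.
- The limit of LSTD(λ) can be arbitrarily large with rewards identically 1. Indeed, (2) gives $\mathcal A(|f|)\le\mathcal A(f)<0<\mathcal A(1)$. Along the segment of features from $|f|$ to $1$, the coefficient crosses zero while $\mathbb E[b_T]$ stays positive.

### 3.2 How much weight the last step can carry

Define the **growth index** $\nu$ of $\mathbf P$ as the smallest number such that, entrywise,

$$
(T+1)\,\mathbf P^T\le\nu\sum_{t=0}^T\mathbf P^t\qquad\text{for all }T\ge0 .
$$

For any initial distribution, any $g\ge0$, and $T+1>\nu$, we then have

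$$
\mathbb E[g(s_T)]\le\frac{\nu}{T+1-\nu}\sum_{t<T}\mathbb E[g(s_t)]. \tag{3}
$$

**Theorem 1.** *If $\mathbf P$ has $n$ states and rank $r$, then $\nu\le n$ and $\nu\le133\,r$.*

A deterministic cycle has $\nu=n=r$. The second bound does not follow from the recurrence satisfied by the entries of $\mathbf P^t$. To see this, let $\pi$ be the Legendre reproducing kernel at 1 for polynomials of degree less than $k$ on $[0,1]$. The nonnegative sequence $Z_t=\pi(t/T)^2$ satisfies a recurrence of order $2k-1$ with all roots equal to 1. Yet $(T+1)Z_T/\sum_{t\le T}Z_t\to k^2$.

### 3.3 Boyan's LSTD(λ)

**Theorem 2.** *Let $c=1$ and $T+1>\nu/(1-\gamma^2)$. Then $T$ is safe for every $\lambda$. For any features with a nonsingular expected Gram matrix,*

$$
\|\boldsymbol\phi^\top\bar{\boldsymbol\theta}-V\|^2\le\frac{1-\lambda\gamma^2}{1-\gamma^2\frac{T+1}{T+1-\nu}}\;\min_{\boldsymbol\theta}\|\boldsymbol\phi^\top\boldsymbol\theta-V\|^2 .
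$$

Once $T+1\ge2\nu/(1-\gamma^2)$, the factor is at most $2(1-\lambda\gamma^2)/(1-\gamma^2)$. There is no additive truncation error.

### 3.4 Mixed LSTD(λ)

For $c>0$, let

$$
q(x)=\gamma\Big(\frac cx+(1-c)\,x\Big).
$$

This function is convex, with $q(0+)=\infty$ and $q(1)=\gamma$. Hence $q(x)=1$ has a unique root $x_0\in(0,1)$. Define

$$
\tau(\gamma,c)=\frac1{1-x_0^2}=\frac{(1+\delta)(\delta+2c-1)}{4c\,(1-\gamma^2)},\qquad \delta=\sqrt{1-4\gamma^2c(1-c)},
$$

and, for $\lambda>1/2$,

$$
\tau_\lambda=\frac{2\lambda^2}{(2\lambda-1)(1+\lambda)} .
$$

**Theorem 3.** *Let $c=1-\lambda$. Suppose that $\lambda\le1/2$ and $\tau'>\tau(\gamma,c)$, or that $1/2<\lambda<1$ and $\tau'\ge\tau_\lambda$. Then there is $m$, depending only on $\gamma,\lambda,\tau'$, such that every $T\ge\tau'\nu+m$ is safe.*

### 3.5 Matching lower bounds

**Theorem 4.** *(a) For all $0<c\le1$ and $0\le\lambda\le1$,*

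$$
\liminf_{n\to\infty}T^\star(n)/n\ge\tau(\gamma,c).
$$

*(b) For $1/2<\lambda<1$ and $c=1-\lambda$,*

$$
\liminf_{\gamma\to1}\ \liminf_{n\to\infty}T^\star(n)/n\ge\tau_\lambda .
$$

*Both bounds are witnessed by ergodic chains and a single feature with $\mathcal A(f)<0$.*

Together, the theorems give $T^\star(n)/n\to1/(1-\gamma^2)$ for Boyan's LSTD(λ). For Mixed LSTD(λ) with $\lambda\le1/2$, they give $T^\star(n)/n\to\tau(\gamma,1-\lambda)$. For $\lambda>1/2$, the upper and lower limits of $T^\star(n)/n$ both tend to $\tau_\lambda$ as $\gamma\to1$. This yields Table 1. Because an $r$-state chain has rank at most $r$, the table also holds per unit of rank, within a factor of 133.

## 4 Conclusion

In the single-state example of Osogami (2020), applying half of the correction leaves half of the leading bias. We have seen that it reduces the worst-case time limit per state from order $(1-\gamma)^{-1}$ to order $(1-\gamma)^{-1/2}$. For $\lambda>1/2$, Mixed LSTD(λ) removes the dependence on the horizon from the leading term altogether.

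We have not determined the best constant in the rank bound, or the exact limit for $\lambda>1/2$ at fixed $\gamma$. Our results concern the limit of many episodes, and the lower bounds use states that are rarely reached.

## A Proofs

We prove Theorems 1–4 in the order stated.

### A.1 Proof of Theorem 1

Fix states $s_0$ and $y$, and let $Z_t=\mathbf P^t(s_0,y)$. A path $\omega=(s_0,\dots,s_t)$ ending at $y$ has length $|\omega|=t$ and weight $p(\omega)=\prod_i\mathbf P(s_i,s_{i+1})$.

**The bound $\nu\le n$.** A path of length $T$ has at least $T+1-n$ indices $i$ at which it repeats a state. For each such $i$, remove the loop from the first visit to $s_i$ up to time $i$. The shorter path and the loop determine $(\omega,i)$, because the loop must be reinserted at the first visit to its base state. Therefore

$$
(T+1-n)Z_T\le\sum_{t<T}Z_t\sum_v\mathbf P^{T-t}(v,v)\le n\sum_{t<T}Z_t ,
$$

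which is the claim.

**An auxiliary inequality.** The rank bound uses the following case of Bernstein's inequality for rational functions (Borwein and Erdélyi 1996).

**Lemma 1.** *Let $F\ne0$ be a ratio of polynomials of degree at most $k$. Suppose that its Taylor series at 0 has nonnegative coefficients and radius of convergence at least $R$. Then, for $0<\xi<R$,*

$$
\frac{\xi F'(\xi)}{F(\xi)}\le k\,\frac{R+\xi}{R-\xi}.
$$

*Proof.* Rescale so that $\xi=1$. Write the reduced denominator as $\prod_{j=1}^k(1-\bar a_j\zeta)$, where $|a_j|\le1/R$ and $a_j=0$ is allowed. Let $B(\zeta)=\prod_j(\zeta-a_j)/(1-\bar a_j\zeta)$. The function $F/B$ is analytic on $|\zeta|\ge1$, including infinity, and has modulus at most $F(1)$ on the unit circle. Thus $F(\zeta)\le F(1)|B(\zeta)|$ for real $\zeta\ge1$ near 1, with equality at 1. Differentiating gives $F'(1)/F(1)\le|B'(1)|\le\sum_j(1+|a_j|)/(1-|a_j|)$. ∎

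**The bound $\nu\le133r$.** The required inequality is trivial for $T<8r$, so assume $T\ge8r$ and $Z_T>0$. A path need not repeat any state. We instead shorten it by taking a later transition from an earlier state.

*Step 1: shortening paths.* Along a path, let $M_i(v)=\max_{j\le i}\mathbf P(s_j,v)$, with $M_{-1}=0$. Put

$$
\Delta_i(v)=M_i(v)-M_{i-1}(v),\qquad u_i=\frac{\Delta_i(s_{i+1})}{\mathbf P(s_i,s_{i+1})}\in[0,1],\qquad U(\omega)=\sum_{i<|\omega|}u_i ,
$$

with $0/0=0$. Choose $r$ rows of $\mathbf P$ that span the largest volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$, so it is entrywise at most their sum. Along every path, we thus have

$$
\sum_i\sum_v\Delta_i(v)\le\sum_v\max_s\mathbf P(s,v)\le r. \tag{4}
$$

Fix $i<T$. In the sum over paths that defines $Z_T$, bound the factor $\mathbf P(s_i,s_{i+1})$ by $M_i(s_{i+1})=\sum_{j\le i}\Delta_j(s_{i+1})$. In the $j$-th term, the states $s_{j+1},\dots,s_i$ occur only in transition probabilities that sum to one. What remains is the sum of $p(\omega)u_j(\omega)$ over paths of length $t=T-i+j$.

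The pairs $0\le j\le i<T$ correspond one to one to the pairs $0\le j<t\le T$. Summing over $i$ gives

$$
T\,Z_T\le\sum_{|\omega|\le T}p(\omega)\,U(\omega). \tag{5}
$$

It remains to bound the $p$-weighted average of $U$ over $|\omega|\le T$. Inequality (4) alone does not do so, because reaching $y$ may be arbitrarily unlikely.

*Step 2: a change of measure.* Let $\beta=1-4r/T\ge1/2$ and $h(s)=\sum_t\beta^t\mathbf P^t(s,y)$. On the states with $h>0$, define the Doob transform

$$
\mathbf Q(s,v)=\beta\,\mathbf P(s,v)\,h(v)/h(s).
$$

This matrix is substochastic and has rank at most $r$. Its vector of killing probabilities is $\mathbf k=\mathbf 1_y/h(y)$. The killed chain started at $s_0$ follows $\omega$ with probability $\beta^{|\omega|}p(\omega)/h(s_0)$. Write $\mathbb E_Q$ for its expectation.

By the Woodbury identity, $\sum_tZ_t\zeta^t$ is a ratio of polynomials of degree at most $r$. Lemma 1 with $R=1$ gives $\mathbb E_Q|\omega|\le2r/(1-\beta)=T/2$. Hence $|\omega|\le T$ has probability at least $1/2$. Since $\beta^{-T}\le2^{8r}$,

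$$
\frac{\sum_{|\omega|\le T}p(\omega)\,2^{U/3}}{\sum_{|\omega|\le T}p(\omega)}\le2^{8r+1}\,\mathbb E_Q\big[2^{U/3}\big]. \tag{6}
$$

Call a step $s\to v$ a *leap* if $h(v)>64\,h(s)$. Let $U'$ be the sum of $u_i$ over the steps that are not leaps. Let $J_0$ and $J_1$ count the leaps at even and odd indices. Then $U\le U'+J_0+J_1$.

*Step 3: steps that are not leaps.* Under $\mathbf Q$, the contribution of step $i$ to $U'$ has conditional mean at most $64\sum_v\Delta_i(v)$, given $s_0,\dots,s_i$. Since $2^u\le1+u$ on $[0,1]$, the running value of $2^{U'}\exp(-64\sum_{i,v}\Delta_i(v))$ is a supermartingale. By (4),

$$
\mathbb E_Q\big[2^{U'}\big]\le e^{64r}\le2^{93r}. \tag{7}
$$

*Step 4: leaps.* Let $\mathbf Q_\xi$ be $\mathbf Q$ with the entries for leaps multiplied by $\xi$. Put $g=h^{-1/2}$ and $w=g(v)/g(s)$. A leap has $w<1/8$, so every step satisfies $4^{\mathbf 1[\text{leap}]}\,w\le(1+w^2)/2$. Also, $\sum_v\mathbf Q(s,v)\le1$ and $\sum_v\mathbf Q(s,v)w^2\le\beta$. It follows that

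$$
\mathbf Q_4\,g\le\tfrac12(1+\beta)\,g .
$$

Thus $\mathbb E_Q[4^{J_0+J_1}]=\sum_t(\mathbf Q_4^t\mathbf k)(s)$ is finite from any starting state $s$. Consequently, the generating function

$$
F(\xi)=\mathbb E_Q\big[\xi^{J_0}\big]=\big[(\mathbf I-\mathbf Q_\xi\mathbf Q)^{-1}(\mathbf k+\mathbf Q_\xi\mathbf k)\big](s)
$$

has radius of convergence at least 4.

The matrix $\mathbf Q_\xi\mathbf Q$ is affine in $\xi$, and its linear coefficient has rank at most $r$. By the Woodbury identity, $F$ is a ratio of polynomials of degree at most $r+1$. Lemma 1 gives $\xi F'/F\le3(r+1)$ on $[1,2]$. Since $F(1)=1$,

$$
\mathbb E_Q\big[2^{J_0}\big]\le2^{3(r+1)}\le2^{6r}. \tag{8}
$$

Conditioning on the first step gives the same bound for $J_1$.

*Step 5: conclusion.* By (7), (8), and Hölder's inequality, $\mathbb E_Q[2^{U/3}]\le2^{35r}$. The left side of (6) is therefore at most $2^{44r}$. By Jensen's inequality, the weighted average of $U$ is at most $132r$. Now (5) gives $(T+1)Z_T\le133r\sum_{t\le T}Z_t$, and Theorem 1 is proved.

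### A.2 Proof of Theorem 2

Let $w_{t,l}=(1-\lambda)\lambda^{l-1}$ for $1\le l<T-t$, and $w_{t,T-t}=\lambda^{T-t-1}$. These weights sum to one over $l$. For $g=\mathbf u^\top\boldsymbol\phi$ and $f=\mathbf v^\top\boldsymbol\phi$, expanding (1) gives

$$
\mathbf u^\top\mathbb E[\mathbf A_T^1]\mathbf v=\langle g,f\rangle-N(g,f),\qquad N(g,f)=\mathbb E\sum_{t<T}\sum_{l=1}^{T-t}w_{t,l}\,\gamma^l\,g_tf_{t+l},
$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. Let $\eta=\nu/(T+1-\nu)$. For arbitrary functions $f$ and $g$, the Cauchy–Schwarz inequality and (3) give

$$
\begin{aligned}
N(g,f)^2&\le\|g\|^2\;\mathbb E\sum_{t,l}w_{t,l}\,\gamma^{2l}f_{t+l}^2\\
&\le\|g\|^2\,\frac{\gamma^2}{1-\lambda\gamma^2}\Big((1-\lambda)\|f\|^2+\mathbb E[f_T^2]\Big)\\
&\le\kappa^2\|g\|^2\|f\|^2,
\end{aligned}
$$

where $\kappa^2=\gamma^2(1-\lambda+\eta)/(1-\lambda\gamma^2)$. The assumption on $T$ says that

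$$
1-\kappa^2=\frac{1-\gamma^2(1+\eta)}{1-\lambda\gamma^2}>0 .
$$

Hence $\mathcal A(f)\ge(1-\kappa)\|f\|^2$, and $T$ is safe.

Let $e=\boldsymbol\phi^\top\bar{\boldsymbol\theta}-V$. The Bellman equation gives $\mathbb E[\mathbf z_t(R_{t+1}+\gamma V(s_{t+1})-V(s_t))]=\mathbf 0$. It follows that $\langle g,e\rangle=N(g,e)$ for every $g$ in the span of the features. Take $g=\Pi e$, where $\Pi$ is the orthogonal projection onto that span. Then $\|\Pi e\|\le\kappa\|e\|$, so

$$
\|e\|^2=\|\Pi e\|^2+\|V-\Pi V\|^2\le\kappa^2\|e\|^2+\|V-\Pi V\|^2 .
$$

Rearranging proves Theorem 2.

### A.3 Proof of Theorem 3

We use a quadratic storage function, as in dissipativity theory (Willems 1972). For $\rho\in(-1,1)$, define

$$
\begin{aligned}
\psi(z,z')&=(z-\gamma z')(z-\lambda\gamma z')-\tfrac{1-\rho}2\,(z^2-z'^2),\\
\chi(z,z')&=\tfrac{1-\rho}2\,z'^2-c\,\gamma\,z'(z-\lambda\gamma z').
\end{aligned}
$$

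Let $z_t$ be the trace of a single feature $f$, and let $Y_t=(z_t,z_{t-1})$. Because $f_t=z_t-\lambda\gamma z_{t-1}$, telescoping in (1) gives

$$
A_T^c=\sum_{t<T}\psi(Y_t)+\chi(Y_T). \tag{9}
$$

For $0<x\le1$, put $\eta=x^{-2}-1$, $p=\lambda\gamma x$, and $q=q(x)$. Direct expansion gives

$$
(\psi+\eta\chi)(z,xw)=(z-pw)(z-qw)-\tfrac{1-\rho}2(z^2-w^2).
$$

The coefficient of $z^2$ is positive, and four times the determinant of this form is

$$
D(x)=1-\rho^2-p^2-q^2+2\rho pq=(1-p^2)(1-q^2)-(\rho-pq)^2 . \tag{10}
$$

**A sufficient condition.** Suppose that $D(1)>0$ and $D(x)>0$ for some $\rho$ and some $x<1$. We show that $T\ge\nu/(1-x^2)+m$ is safe for a suitable $m$.

Both $\psi$ and $\psi+\eta\chi$ are positive definite. Choose $\epsilon>0$ such that $\psi_\epsilon=\psi-\epsilon(z-\lambda\gamma z')^2$ and $\psi_\epsilon+\eta\chi$ are nonnegative. By (9),

$$
\mathcal A(f)=\epsilon\|f\|^2+\mathbb E\Big[\sum_{t<T}\psi_\epsilon(Y_t)+\chi(Y_T)\Big]. \tag{11}
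$$

Let $\tilde z_t=\sum_{l<m}(\lambda\gamma)^lf_{t-l}$, with $f_t=0$ for $t<0$, and let $\tilde Y_t=(\tilde z_t,\tilde z_{t-1})$. By Young's convolution inequality, replacing $Y$ with $\tilde Y$ changes the bracket in (11) by at most $C(\lambda\gamma)^m\sum_{t\le T}f_t^2$. Here $C$ depends only on $\lambda\gamma$ and the two quadratic forms. By (3), the expectation of this sum is at most $(1+\eta)\|f\|^2$. Fix $m\ge1$ so that the expected change is at most $\epsilon\|f\|^2/2$.

For $t\ge m$, the vector $\tilde Y_t$ is a fixed function of $s_{t-m},\dots,s_t$. Hence $\mathbb E[\psi_\epsilon(\tilde Y_t)]=\mathbb E[g(s_{t-m})]$ for one function $g\ge0$. Applying (3) at time $T-m$ gives

$$
\mathbb E[\psi_\epsilon(\tilde Y_T)]\le\eta\sum_{t<T}\mathbb E[\psi_\epsilon(\tilde Y_t)] .
$$

The expected bracket with $\tilde Y$ is thus at least $\mathbb E[(\psi_\epsilon+\eta\chi)(\tilde Y_T)]/\eta\ge0$. We conclude that $\mathcal A(f)\ge\epsilon\|f\|^2/2$.

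**The case $\lambda\le1/2$.** Take $x>x_0$ and $\rho=\lambda\gamma x\,q(x)$. Then $q(x)<1$, so $D(x)>0$. As $x\downarrow x_0$,

$$
D(1)\to(1-\lambda^2\gamma^2)(1-\gamma^2)-\lambda^2(\gamma^2-\gamma x_0)^2 . \tag{12}
$$

Since $q(\gamma)\le1$, we have $x_0\le\gamma$. Since $c\ge1/2$, we have $1=q(x_0)\ge\gamma(x_0+1/x_0)/2$, which rearranges to $(1-\gamma x_0)^2\le1-\gamma^2$. Therefore $(\gamma^2-\gamma x_0)^2\le1-\gamma^2$, and the limit in (12) is at least $(1-\gamma^2)/2$. It suffices to choose $x$ so close to $x_0$ that $D(1)>0$ and $1/(1-x^2)\le\tau'$.

**The case $1/2<\lambda<1$.** Take $\rho=\lambda$. Substituting $c=1-\lambda$ into (10) gives

$$
D(x)=(1-\gamma^2)(1-\lambda^2)+\gamma^2(1-\lambda)(1-x^2)\Big(2\lambda^2-\frac{1-\lambda}{x^2}\Big). \tag{13}
$$

This is positive at $x=1$ and at $x^2=(1-\lambda)/(2\lambda^2)$. At the latter point, $1/(1-x^2)=\tau_\lambda$. Both cases of Theorem 3 follow.

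### A.4 Proof of Theorem 4

Our chain consists of $k$ waiting stages, a deterministic line of $m$ states, and an absorbing state. Each stage is a deterministic cycle of length $L$. At the end of each lap, the chain advances with probability $\varepsilon$ and otherwise repeats the lap. Starting at the first stage, it enters the line at time $La$ with probability

$$
\binom{a-1}{k-1}\varepsilon^k(1-\varepsilon)^{a-k}.
$$

The feature takes values $y_0,\dots,y_{m-1}$ on the line and zero elsewhere. We show that $\lim_{\varepsilon\to0}\varepsilon^{-k}\mathcal A(f)<0$. Then $\mathcal A(f)<0$ for small $\varepsilon$. This strict inequality survives adding unused states and a small probability of a uniform jump, which makes the chain ergodic.

**Part (a).** Let $L=1$ and $W_j=\binom{T-1-j}{k}$. By (2),

$$
\lim_{\varepsilon\to0}\frac{\mathcal A(f)}{\varepsilon^k}=\sum_jW_jy_j^2-\sum_{i<j}\gamma(\lambda\gamma)^{j-i-1}\big[(1-\lambda)W_j+c\,(W_{j-1}-W_j)\big]y_iy_j . \tag{14}
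$$

Fix $0<x<x_0$, and set $y_j=x^{-j}$ and $T=\lfloor k/(1-x^2)\rfloor$. As $k\to\infty$, we have $W_j/W_0\to x^{2j}$. After division by $mW_0$, expression (14) tends to

$$
1-\gamma\big[(1-\lambda)x+c\,(x^{-1}-x)\big]\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)(\lambda\gamma x)^{l-1}.
$$

As $m\to\infty$, this tends to $(1-q(x))/(1-\lambda\gamma x)<0$. Fix a large $m$ and take $k=n-m-1$. Then $T$ is unsafe for all large $n$, and $T/n\to1/(1-x^2)$. Letting $x\uparrow x_0$ proves (a).

**Part (b).** Fix $x>0$ with $x^2<(1-\lambda)/(2\lambda^2)$. We first choose the feature using the formulas of Section A.3 at $\gamma=1$ and $\rho=\lambda$. There, $\psi(z,z')=\frac{1+\lambda}2(z-z')^2$. By (13), $D(x)<0$, so some $(z,z')$ satisfies

$$
x^2\psi(z,z')+(1-x^2)\chi(z,z')<0 .
$$

Let $m=2l+1$. Define $z_j$ by linear interpolation from $z_{-1}=0$ to $z_{l-1}=z'$, and from $z_l=z$ to $z_{2l}=0$. Put $y_j=z_j-\lambda z_{j-1}$, so that $z_j$ is the trace along the line.

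Let $A_{\rm full}$ be the value of $A_T^c$ for an episode that passes through the whole line. Let $A_{\rm cut}$ be its value for an episode that is at position $l$ at time $T$. By (9),

$$
A_{\rm full}=\psi(z,z')+O(1/l),\qquad A_{\rm cut}=\chi(z,z')+O(1/l).
$$

Fix $l$ so that $x^2A_{\rm full}+(1-x^2)A_{\rm cut}<0$. With the values $y_j$ held fixed, this inequality persists for all $\gamma<1$ close to 1.

Now take $L=m$, $w=\lfloor k/(1-x^2)\rfloor$, and $T=mw+l$. An entry at time $ma$ contributes $A_{\rm full}$ if $a<w$, $A_{\rm cut}$ if $a=w$, and zero if $a>w$. Thus

$$
\lim_{\varepsilon\to0}\frac{\mathcal A(f)}{\varepsilon^k}=\binom wk\Big[\Big(1-\frac kw\Big)A_{\rm full}+\frac kw\,A_{\rm cut}\Big],
$$

which is negative for large $k$. With $k=\lfloor(n-m-1)/m\rfloor$, we again have $T/n\to1/(1-x^2)$. Letting $x^2\uparrow(1-\lambda)/(2\lambda^2)$ proves (b), and with it Theorem 4.

## B Details of the example

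The example in Section 1 adds waiting states to the two-state counterexample of Tsitsiklis and Van Roy (1996). Let $\lambda=0$ and $c=1$. Take $k=n-2\ge1$ waiting stages with $L=1$ and feature 0, then one transit state with feature $\gamma/2$, then an absorbing state with feature 1. We obtain

$$
\lim_{\varepsilon\to0}\frac{\mathcal A(f)}{\varepsilon^k}=-\frac{\gamma^2}4\binom{T-1}{k}+(1-\gamma)\binom{T-1}{k+1}.
$$

This is negative whenever

$$
n-1\le T<(n-1)\,\frac{(2-\gamma)^2}{4(1-\gamma)} .
$$

For $n=41$ and $\gamma=0.99$, the range includes $T=1000$. With Theorems 1 and 2, the example also shows that $T^\star(n)=\Theta(n/(1-\gamma))$ for Boyan's LSTD(0), uniformly over $n\ge3$ and $0<\gamma<1$.
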